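# A Near-Tight Buffer–Time Trade-off for Linear-Span Aggregated Gradient Methods on Nonconvex Streaming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated gradient methods handle heterogeneous data by storing one old gradient for each of $n$ workers. This paper determines how much speed is lost when only $m$ vectors can be stored. The losses are smooth and nonconvex, the gradient variance is at most $\sigma^2$, and no similarity between workers is assumed. In each round, every worker is active independently with probability $1/T$ and then returns one stochastic gradient. Workers keep no state. For servers that form linear combinations of at most $m$ stored vectors, $2\le m\le n$, we find the dimension-free worst-case number of rounds needed to reach an $\epsilon$-stationary point, up to powers of $\log n$ and at every noise level. With exact gradients and $T=n$, it is $\tilde\Theta(n+nL\Delta/(\sqrt m\,\epsilon^2))$, where $L$ is the smoothness constant and $\Delta$ the initial gap. When $1\le\sigma^2/\epsilon^2\le m$, the speedup over sequential SGD is at most of order $m/T$, although $n/T$ workers respond per round on average. A weaker lower bound holds in high dimension $d$ for arbitrary servers with $md$ bits of memory.

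## I. INTRODUCTION

Consider $n$ workers that cooperate, through a parameter server, to solve

$$\min_{w\in\mathbb R^d}\ F(w):=\frac1n\sum_{i=1}^nF_i(w),\qquad F_i(w):=\mathbb E_{\xi_i\sim\mathcal D_i}[f_i(w;\xi_i)].\tag{1}$$

The data arrive as streams, so each sample yields a single gradient. The distributions $\mathcal D_i$ may be unrelated, and only some workers respond in each round.

The standard way to compensate for absent workers is to reuse their last gradients. Wang, Jin, Wai and Gu [1] analyzed this rule, the streaming incremental aggregated gradient (sIAG) method. For strongly convex $F$ and staleness at most $T$, they obtained a squared error of $\mathcal O((1+T)\sigma^2/(nt))$ after $t$ rounds. This is a linear speedup of order $n/T$ over sequential SGD. Their experiments also show that discarding the old gradients can destroy convergence.

The cost is a buffer of $n$ vectors, each as large as the model. For a large population of workers this is usually unaffordable, which raises the question:

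*How large must the buffer be for linear speedup, and what is the best rate with a smaller one?*

**Our Contributions.** We answer this question for smooth nonconvex losses with bounded gradient variance, when stateless workers are active independently with probability $1/T$. Put $s:=\sigma/\epsilon$ and

$$\Lambda_m:=1+\frac{T}{\sqrt m}+T\min\Big\{1,\frac{s^2}{m}\Big\}+T\sqrt{\frac sn}+\frac{Ts^2}{n}.\tag{2}$$

- For every $2\le m\le n$, a method that stores $m$ vectors finds an $\epsilon$-stationary point in $\tilde{\mathcal O}(T+\Lambda_mL\Delta/\epsilon^2)$ rounds (Theorem 1). The tilde hides only powers of $\log n$.
- Up to such factors, no method that forms linear combinations of $m$ stored vectors has a better dimension-free guarantee, even if it knows the instance (Theorem 2).
- In sufficiently high dimension, any server with $md$ bits of memory needs $\Omega((T/m)L\Delta/\epsilon^2)$ rounds, even with exact gradients (Theorem 3). This covers quantized and sketched buffers.

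**Related Works.** IAG [2], SAG [3], MIFA [4] and Ringleader ASGD [5] all keep a vector per worker. So do the best one-gradient methods that we know for nonconvex problems. SAGA uses $\mathcal O(n+n^{2/3}L\Delta/\epsilon^2)$ exact gradients [6]. SCAFFOLD-M, with one local step and $n/T$ workers per round, needs $\mathcal O((1+T/n^{1/3}+Ts^2/n)L\Delta/\epsilon^2)$ rounds after initialization [7]. Smaller tables were proposed in [8], [9], with guarantees that depend on the similarity of the components sharing an entry.

SPIDER [10] replaces $n^{2/3}$ by $\sqrt n$ without a table, but it evaluates each sampled component at two points. Our method uses its normalized steps and the nested reference points of SNVRG [11].

The lower bounds of [12]–[15] place no limit on memory. We borrow chained coordinates and the map $\rho$ in Section IV from [12]. Spreading a weak signal over all components is in the spirit of [15], which proves the $\sqrt n$ bound for individually smooth components. Lemma 3 is a robust form of the dimension count behind the area theorem for erasure codes [16]. Memory–query trade-offs are known for a single convex function [17], and bounding information gain through memory size goes back at least to [18]. We know of no earlier lower bound in terms of the size of a gradient table.

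## II. AGGREGATION WITH A SMALL BUFFER

In round $t\ge0$ the server broadcasts a point $w^t$. Each worker $i$ in the active set $\mathcal A_t$ draws a fresh sample and returns $g_i^t=\nabla f_i(w^t;\xi_i^t)$. We call such a pair $(i,t)$ a *visit*.

An **$m$-buffer method** maintains subspaces $\mathcal V_t$ with

$$\mathcal V_0=\{0\},\qquad \dim\mathcal V_t\le m,\qquad w^t\in\mathcal V_t,\qquad \mathcal V_{t+1}\subseteq\mathcal V_t+\operatorname{span}\{g_i^t:i\in\mathcal A_t\}.\tag{3}$$

After $R$ rounds it outputs a point $w^R\in\mathcal V_R$. Its choices may be randomized and may depend on the whole past. Scalars, such as worker identities and inner products, are stored for free. For example, sIAG is an $(n+1)$-buffer method.

Our method uses two subroutines.

**Pass.** Broadcast $w$ until every worker has responded. Accumulate the average of one gradient per worker in a single vector.

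**Panel.** A panel has an anchor $\bar w$, a batch size $b$ and a lifetime $\ell$, with $6b\ell\le m$. It estimates $\nabla F(w)-\nabla F(\bar w)$ at up to $\ell$ successive points $w$. Set $P=\min\{\lfloor m/2\rfloor,\lceil2\sqrt{nb\ell}\rceil\}$, so that $P\ge2b\ell$.

To open the panel, broadcast $\bar w$ and store the gradients $\bar g_i$ of the first $P$ distinct workers that respond. Ties are always broken uniformly at random. Let $U$ be the set of panel members used so far, initially empty. To answer a query $w$:

1. Draw $b'$ with the law of $|I'\cap U|$, where $I'$ is a uniform $b$-subset of $[n]$.
2. Broadcast $w$. Collect gradients $g_i$ from the first $b'$ distinct members of $U$ to respond, and then from the first $b-b'$ distinct unused panel members.
3. Let $I$ be this set of $b$ workers. Return $b^{-1}\sum_{i\in I}(g_i-\bar g_i)$ and add $I$ to $U$.

The random split in step 1 removes the bias that would arise because $w$ depends on the members already used.

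Define

$$\lambda=2+\lceil\log_2n\rceil,\qquad \delta=\epsilon/24,\qquad \bar s=1+\sigma/\delta,\qquad b(D)=\lceil\lambda^2(D+2\bar s)^2\rceil .$$

Call the buffer *large* if $m\ge400\lambda^2\bar s^2$. In that case put $\ell=\lfloor\min\{\bar s,\,m/(6b(\bar s))\}\rfloor\ge1$. Let $E$ be the largest of $\ell,2\ell,4\ell,\dots$ that is at most $\sqrt m/(10\lambda)$.

> **Algorithm 1: Panel-aggregated gradient method**
>
> Set $w_0=0$ and $k_{\max}=\lceil L\Delta/\delta^2\rceil$. Draw $k^*$ uniformly from $\{0,\dots,k_{\max}-1\}$. For $k=0,\dots,k^*-1$, form $G_k$ as follows.
>
> - *Buffer not large.* Average $\lceil\bar s^2/n\rceil$ passes at $w_k$.
> - *Large buffer, $E\mid k$.* Use one pass at $w_k$.
> - *Large buffer, $\ell\mid k$, $E\nmid k$.* Let $D$ be the largest of $\ell,2\ell,4\ell,\dots$ dividing $k$. Add to $G_{k-D}$ the estimate from a new panel with anchor $w_{k-D}$, batch size $b(D)$ and lifetime $1$.
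> - *Large buffer, $\ell\nmid k$.* Let $k'=\ell\lfloor k/\ell\rfloor$. Add to $G_{k'}$ the estimate from the panel with anchor $w_{k'}$, batch size $b(\bar s)$ and lifetime $\ell$. This panel is opened at step $k'+1$.
>
> Set $w_{k+1}=w_k-(\delta/L)G_k/\|G_k\|$, with no move if $G_k=0$. After the loop, output $w_{k^*}$.

## III. CONVERGENCE ANALYSIS

Throughout, $n\ge2$ and $T\ge1$. Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are universal.

**Assumption 1.** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 2.** The stochastic gradients are unbiased, and $\mathbb E\|\nabla f_i(w;\xi_i)-\nabla F_i(w)\|^2\le\sigma^2$ for all $i$ and $w$.

**Assumption 3.** The events $\{i\in\mathcal A_t\}$ have probability $1/T$. They are independent of each other, of the samples, and of the server's randomness.

Here $T$ is the mean time between visits of a worker, and it plays the role of the staleness bound in [1]. Unlike [1], we assume no convexity, but we require random activations and uniformly bounded variance.

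A method *succeeds* if its output satisfies $\|\nabla F\|\le\epsilon$ with probability at least $2/3$.

**Lemma 1.** *Let Assumptions 1–3 hold. Suppose that each query to a panel lies within distance $\varrho$ of the anchor and depends on the panel only through its earlier answers. Then each answer has root-mean-square error at most $(L\varrho+2\sigma)/\sqrt b$. The expected numbers of rounds for opening the panel and for one query are, respectively,*

$$\mathcal O\big(1+\lambda T\sqrt{b\ell/n}\big)\qquad\text{and}\qquad\mathcal O\big(1+\lambda T(\sqrt{b/(n\ell)}+b/m)\big).$$

*A pass takes $\mathcal O(\lambda T)$ rounds in expectation.*

The square-root terms are the cost of waiting for workers to return. The term $b/m$ is the additional cost of the buffer limit. The proof is in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold, with $2\le m\le n$ and $\epsilon^2\le L\Delta$. Algorithm 1 is an $m$-buffer method. Stopped at a suitable deterministic deadline, it succeeds within*

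$$\mathcal O\Big(T\log n+\Lambda_m\frac{L\Delta}{\epsilon^2}\log^3n\Big)$$

*rounds.*

The proof is in Appendix B. With exact gradients, about $n^{2/3}$ vectors already give the rate of SAGA up to logarithms, and larger buffers improve on it.

## IV. LOWER BOUNDS

All the nontrivial bounds use one function. Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put

$$\chi(t)=1-\Gamma(|t|),\qquad \omega(t)=\int_t^{t+1}\Gamma,\qquad \kappa(y)=(1+\|y\|^2)^{-1/2},\qquad \rho(y)=\kappa(y)y .$$

The variable $w=(\theta,y,x_1,\dots,x_N)$ consists of a scalar *position* $\theta$, a vector *register* $y$, and $N$ *slots* $x_j$. Given unit vectors $u_j$ (the *keys*) and $v_j$, define for $j\in[N]$

$$\alpha_j=\langle u_j,\rho(y)\rangle,\quad \beta_j=\langle v_j,\rho(x_j)\rangle,\quad z_j=\Gamma(4\beta_j),\quad h_j=z_{j-1}(1-z_j)\chi(\theta-j),$$

where $z_0=1$ and $z_j=0$ for $j>N$. Let $Q_j=1+\alpha_j+\Gamma(4\alpha_j)(1+\beta_j)\in[0,4]$ and $C_\Gamma=1+4\max\Gamma'$. Set

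$$H=\sum_{j\le0}\big(1-\omega(\theta-j)\big)+\sum_{j\ge1}(1-2z_j)\,\omega(\theta-j),$$

$$\Phi=C_\Gamma H-\sum_{j=1}^N\Big[(1+\beta_j)\big(\Gamma(8\beta_j)+z_{j+1}\big)+4z_j+h_jQ_j\Big],$$

$$F=\Phi+\tfrac18\Big(\|y\|^2+\sum_j\|x_j\|^2\Big).\tag{4}$$

The sums in $H$ are locally finite. The term $H$ moves $\theta$ to the first slot $j$ that is switched off. The gradient then pulls the register towards $u_j$, and slot $j$ switches on once the register is aligned with $u_j$.

**Lemma 2.** *There are universal constants $C_0$ and $\epsilon_0\in(0,1)$ such that $F$ is $C_0$-smooth, $\|\nabla\Phi\|\le C_0\sqrt N$, and $F(0)-\inf F\le C_0N$. Moreover, $\|\nabla F(w)\|\le\epsilon_0$ implies $\beta_N>1/2$.*

We give each worker a large linear offset, and the offsets sum to zero. A response is then useless until its offset has been cancelled. The next lemma limits how often this can happen, whatever linear code the server stores.

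Consider a window of $M$ consecutive rounds that starts at a stopping time. Let $W_t\subseteq\mathbb R^{n-1}$ be subspaces of dimension at most $m$, each determined before round $t$. Let $I_t$ be the set of workers $i<n$ that are active between round $t$ and the end of the window. Call a visit $(i,t)$ with $i<n$ *exposed* if

$$\operatorname{dist}\big(e_i,\ W_t+\operatorname{span}\{e_{i'}:i'\in I_t\setminus\{i\}\}\big)\le\tfrac12.\tag{5}$$

**Lemma 3.** *If $M\le T/2$, the expected number of exposed visits in the window is at most $3mM/T$.*

The window has $nM/T$ visits on average, so only a fraction of order $m/n$ is usable. Lemmas 2 and 3 are proved in Appendices C and D.

**Theorem 2.** *There is a universal $c_0>0$ with the following property. Let Assumption 3 hold, with $2\le m\le n$ and $\epsilon^2\le c_0L\Delta$. There is an instance in some finite dimension, satisfying Assumptions 1 and 2, on which every successful $m$-buffer method needs*

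$$\Omega\bigg(T+\frac{L\Delta}{\epsilon^2}\Big[1+\frac T{\sqrt m}+T\min\Big\{1,\frac{s^2}m\Big\}+\frac{T}{\log n}\sqrt{\frac sn}+\frac{Ts^2}n\Big]\bigg)$$

*rounds. This holds even if the method knows the instance. Every sample loss in the instance is $L$-smooth.*

The proof is in Appendix E. It also shows that for $m>n$ the bound holds with $m$ replaced by $n$. Theorems 1 and 2 have three consequences.

**(A)** With exact gradients and $T=n$, the optimal complexity is $\tilde\Theta(n+nL\Delta/(\sqrt m\,\epsilon^2))$. Constant memory is therefore no better than gradient descent, up to logarithms. Matching SPIDER without its second gradient requires an almost full table.

**(B)** For $s\ge1$, sequential SGD needs order $s^2L\Delta/\epsilon^2$ iterations [13]. The worst-case speedup of an $m$-buffer method over it is $\mathcal O(\max\{m,s^2\}/T)$. Hence linear speedup $n/T$ requires $m=\Omega(n)$ or $s^2=\Omega(n)$.

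**(C)** When $s^2\ge n$, two vectors already give the optimal rate up to logarithms.

We now drop the span restriction. An *$S$-bit server* carries a state in $\{0,1\}^S$ from one round to the next. It has free access to the clock, its random coins and the past active sets. Its broadcasts and output are arbitrary measurable functions of these and its state. Its next state may also depend on the current responses.

**Theorem 3.** *Let Assumption 3 hold, with $m\ge1$, $\sigma=0$ and $\epsilon^2\le c_0L\Delta$. For all sufficiently large $d$, an $md$-bit server that succeeds on every $d$-dimensional instance satisfying Assumption 1 needs $\Omega\big((T/m)L\Delta/\epsilon^2\big)$ rounds.*

The proof is in Appendix F.

## V. CONCLUSION

For nonconvex streaming problems with independent random participation, (2) gives the cost of limiting a linear-span method to $m$ stored vectors, up to logarithms. The lower bounds use high dimension and large differences between workers. For general bit-limited servers, a gap remains between $T/m$ in Theorem 3 and $T/\sqrt m$ in Theorem 1. We also leave open the trade-off for the strongly convex problems of [1].

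## REFERENCES

[1] X. Wang, C. Jin, H.-T. Wai, Y. Gu, "Linear speedup of incremental aggregated gradient methods on streaming data," arXiv:2309.04980, 2023.

[2] D. Blatt, A. O. Hero, H. Gauchman, "A convergent incremental gradient method with a constant step size," *SIAM J. Optim.*, 2007.

[3] M. Schmidt, N. Le Roux, F. Bach, "Minimizing finite sums with the stochastic average gradient," *Math. Program.*, 2017.

[4] X. Gu, K. Huang, J. Zhang, L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," arXiv:2106.04159, 2021.

[5] A. Maranjyan, P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[6] S. J. Reddi, S. Sra, B. Póczos, A. Smola, "Fast incremental method for smooth nonconvex optimization," *IEEE CDC*, 2016.

[7] Z. Cheng, X. Huang, P. Wu, K. Yuan, "Momentum benefits non-IID federated learning simply and provably," *ICLR*, 2024.

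[8] T. Hofmann, A. Lucchi, S. Lacoste-Julien, B. McWilliams, "Variance reduced stochastic gradient descent with neighbors," *NeurIPS*, 2015.

[9] D. Jhunjhunwala, P. Sharma, A. Nagarkatti, G. Joshi, "FedVARP: Tackling the variance due to partial client participation in federated learning," *UAI*, 2022.

[10] C. Fang, C. J. Li, Z. Lin, T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[11] D. Zhou, P. Xu, Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[12] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, 2020.

[13] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[14] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

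[15] Y. Peng, Z. Tang, W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045, 2026.

[16] A. Ashikhmin, G. Kramer, S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, 2004.

[17] A. Marsden, V. Sharan, A. Sidford, G. Valiant, "Efficient convex optimization requires superlinear memory," *COLT*, 2022.

[18] J. Steinhardt, J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *COLT*, 2015.

## APPENDIX

### A. Proof of Lemma 1

Suppose we wait for the first $p'$ distinct members of a pool of $p$ workers. By symmetry they form a uniform $p'$-subset of the pool. Their first activation times are ceilings of independent exponential variables with rate at least $1/T$. The expected wait is therefore at most

$$1+T\sum_{k=p-p'+1}^p\frac1k\le1+\lambda T\frac{p'}p.$$

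This gives the cost of a pass, and the bound $1+\lambda TP/n$ for opening a panel. In a query, $\mathbb Eb'=b|U|/n$ and at least $P/2$ members are unused. A query thus takes at most $2+\lambda T(b/n+2b/P)$ rounds in expectation. Substituting $P$ gives the stated bounds.

The successive sets $I$ are chosen without looking at gradient values. By induction, given the earlier sets, the unused panel members form a uniform subset of $[n]\setminus U$ of the appropriate size. So given $b'$, the sets $I\cap U$ and $I\setminus U$ are independent uniform subsets of $U$ and $[n]\setminus U$. By the choice of $b'$, the set $I$ is a uniform $b$-subset of $[n]$. It is independent of the earlier sets and of the samples, and hence of the query $w$.

The error has three parts. The sampling error of the differences $\nabla F_i(w)-\nabla F_i(\bar w)$ has second moment at most $L^2\varrho^2/b$. The average noise in the $g_i$ has second moment at most $\sigma^2/b$. The same holds for the $\bar g_i$, whose noises are independent across workers and independent of $I$. Minkowski's inequality completes the proof. ∎

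### B. Proof of Theorem 1

For the analysis, let the loop run for all $k_{\max}$ steps.

*i) Memory.* If the buffer is not large, the iterate and one accumulator suffice. If it is large, then $E\ge\sqrt m/(20\lambda)$ and $6b(E)\le6+6m/25\le m$, so every panel is admissible.

Only one panel is needed at a time, and it holds at most $m/2$ vectors. Apart from the current step, the pairs $(w_{k'},G_{k'})$ still needed are obtained by successively clearing the lowest nonzero binary digits of $\lfloor(k\bmod E)/\ell\rfloor$. With the iterate and an accumulator, this uses at most $2\lambda+4\le m/2$ further vectors.

*ii) Accuracy.* We claim that $\mathbb E\|G_k-\nabla F(w_k)\|\le\delta$. If the buffer is not large, this follows from the number of passes averaged.

Otherwise $G_k$ is a sum of at most $\lambda$ estimates. One is a pass, with root-mean-square error at most $\sigma/\sqrt n\le\delta/\lambda$. The others are panel answers. Points at most $D$ steps apart are within distance $D\delta/L$. By Lemma 1 and the definition of $b(D)$, each answer also has error at most $\delta/\lambda$. This proves the claim.

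Smoothness gives, also when $G_k=0$,

$$F(w_{k+1})\le F(w_k)-\frac\delta L\Big(\|\nabla F(w_k)\|-2\|G_k-\nabla F(w_k)\|-\frac\delta2\Big).$$

Summing over $k$ yields $\mathbb E\|\nabla F(w_{k^*})\|\le3.5\delta\le\epsilon/6$.

*iii) Time.* If the buffer is not large, a step costs $\mathcal O(\lambda T(1+s^2/n))$ rounds in expectation. In this case $1=\mathcal O(\lambda^2(1/m+\min\{1,s^2/m\}))$, so the cost is $\mathcal O(\lambda^3\Lambda_m)$.

Suppose the buffer is large, and write $b_0=b(\bar s)=\Theta(\lambda^2\bar s^2)$. Apart from $\mathcal O(\lambda T)$ rounds for the first pass and the opening of a last incomplete panel, the expected costs per step are as follows.

- Passes cost $\mathcal O(\lambda T/E)=\mathcal O(\lambda^2T/\sqrt m)$.
- Panels of lifetime $\ell$ cost $\mathcal O(1+\lambda T(\sqrt{b_0/(n\ell)}+b_0/m))$.
- A panel with spacing $D$ is used at most once per $D$ steps. Summing over $D=\ell,2\ell,\dots,E/2$ gives

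$$\mathcal O\Big(1+\frac{\lambda^3T}{\sqrt n}+\frac{\lambda^2T\bar s}{\ell\sqrt n}+\frac{\lambda^3T(E+\bar s^2)}m\Big).$$

Since $1/\ell=\mathcal O(1/\bar s+b_0/m)$ and $m\le n$,

$$\frac{\lambda\bar s}{\ell\sqrt n}\le\sqrt{\frac{b_0}{n\ell}}=\mathcal O\Big(\lambda\sqrt{\frac{\bar s}n}+\frac{\lambda^2\bar s^2}m\Big).$$

Using $\bar s=\mathcal O(1+s)$ and $s^2\le m$, the total is again $\mathcal O(\lambda^3\Lambda_m)$ per step.

Set the deadline at six times the resulting bound on the expected number of rounds. By Markov's inequality, missing the deadline and returning a gradient norm above $\epsilon$ each have probability at most $1/6$. ∎

### C. Proof of Lemma 2

View $\Phi$ as a function of $(\theta,\alpha,\beta)$. Its first partial derivatives are bounded, and each row of its Hessian has a bounded number of bounded nonzero entries. At any point, only boundedly many $\alpha_j$ occur. The first two derivatives of $\rho$ are bounded, and the $\beta_j$ depend on disjoint variables. This gives the smoothness and gradient bounds. Also $F(0)\le2C_\Gamma$ and $F\ge-(C_\Gamma+12)N$.

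We use the following alignment fact, in which $D\rho$ is the Jacobian of $\rho$. For each $\bar c\ge1$ there is $\epsilon_0\in(0,1)$ such that, for every unit vector $v$ and every $c\in[1,\bar c]$,

$$\|x/4-c\,D\rho(x)v\|\le\epsilon_0\quad\Longrightarrow\quad\langle v,\rho(x)\rangle>1/2.\tag{6}$$

Indeed, $D\rho(x)v=\kappa v-\kappa^3\langle x,v\rangle x$. If the left side of (6) vanishes, then $x=tv$ with $t/4=c(1+t^2)^{-3/2}$. This forces $t>1$, so $\langle v,\rho(x)\rangle>1/\sqrt2$. In general, the hypothesis gives $\|x\|\le4(\bar c+1)$, and everything lies in the span of $x$ and $v$. Compactness in the plane gives (6), with $\epsilon_0$ independent of the dimension.

Let $c_j=-\partial\Phi/\partial\beta_j$. The function $\Phi$ is nonincreasing in $z_j$, because $\omega\ge0$ and the term $4z_j$ dominates the dependence of $h_jQ_j$ on $z_j$. Therefore

$$\nabla_{x_j}F=x_j/4-c_jD\rho(x_j)v_j,\qquad \Gamma(8\beta_j)+z_{j+1}+h_j\Gamma(4\alpha_j)\le c_j\le\bar c,$$

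for a universal $\bar c$. We also take $\bar c\ge1+8\max\Gamma'$.

Suppose $\|\nabla F\|\le\epsilon_0$. If $\beta_j\ge1/4$ or $z_{j+1}=1$, then $c_j\ge1$, so (6) gives $\beta_j>1/2$ and $z_j=1$. Hence for some $k$ we have $z_1=\dots=z_k=1$, and all later $z_j$ vanish.

Assume $k<N$. Then $h_j=0$ for $j\ne k+1$. The identity $\omega'(t)=\Gamma(t+1)-\Gamma(t)$ makes the sums in $\partial_\theta H$ telescope, so

$$\partial_\theta F=C_\Gamma\big(2\Gamma(\theta-k)-1\big)-\chi'(\theta-k-1)Q_{k+1}.$$

This has magnitude at least $1$ unless $1<\theta-k<2$. Thus $\theta$ lies in that range and $h_{k+1}=1$.

It follows that $\nabla_yF=y/4-cD\rho(y)u_{k+1}$ with $c\in[1,\bar c]$. By (6), $\alpha_{k+1}>1/2$. Then $c_{k+1}\ge1$, so $z_{k+1}=1$, a contradiction. Hence $k=N$ and $\beta_N>1/2$. ∎

### D. Proof of Lemma 3

Fix a round $t$ of the window and condition on the past. Let $\mathcal E_i$ be the event (5), now considered for every $i<n$. It depends only on the activations of workers other than $i$.

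Let $W'$ be the projection of $W_t$ onto the coordinates outside $I_t$, and let $\Pi$ be the orthogonal projector onto $W'$. If $i\notin I_t$ and $\mathcal E_i$ holds, then $\|\Pi e_i\|^2\ge3/4$. Since $\operatorname{tr}\Pi\le m$, at most $4m/3$ indices have both properties.

The event $\{i\notin I_t\}$ is independent of $\mathcal E_i$ and has probability at least $1-M/T\ge1/2$. Hence $\sum_i\mathbb P(\mathcal E_i)\le8m/3$. The event $\{i\in\mathcal A_t\}$ is also independent of $\mathcal E_i$. So round $t$ has at most $8m/(3T)$ exposed visits in expectation. Summing over the $M$ rounds proves the lemma. ∎

### E. Proof of Theorem 2

It suffices to prove each term separately, and then choose the instance for the largest one.

For the term $T$, take $d=1$, $f_i=Lw^2/2$ for $i<n$, and $f_n=Lw^2/2-2n\epsilon w$. Then $|F'(0)|=2\epsilon$, and $\mathcal V_t=\{0\}$ until worker $n$ is active. Success needs $R\ge2T/3$.

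*i) The instances.* In (4), take $x_j\in\mathbb R$ and $v_j=1$. The register has four groups of orthonormal coordinates:

- the keys $u_1,\dots,u_N$;
- offset coordinates $e_1,\dots,e_{n-1}$;
- noise coordinates;
- blocks of $n$ coordinates, labelled by $j\in[N]$ or by a pair $(r,l)$.

In each block, let $\tilde e_i$ be the $i$th basis vector minus the average of the $n$ basis vectors. If $p\in\mathbb R^n$ has at most $n/2$ nonzero entries, then

$$\Big\|\sum_ip_i\tilde e_i\Big\|^2=\|p\|^2-\frac1n\Big(\sum_ip_i\Big)^2\ge\frac12\|p\|^2.\tag{7}$$

Let $o_i=e_i$ for $i<n$, and $o_n=-\sum_{i<n}e_i$. Let $\xi$ be a uniformly chosen noise basis vector with a random sign. For parameters $B,K\ge0$ and a finite set $\mathcal R$ of scales $r\ge4$, define

$$\begin{aligned}f_i(w;\xi)=F(w)&+\langle Bo_i+\nu\xi,\,y\rangle+K\sum_{j}h_j\langle\tilde e_i^{\,j},\rho(y)\rangle\\&+\frac1\lambda\sum_{r\in\mathcal R}\sum_{l=0}^Nr^2\chi(\theta/r-l)\langle\tilde e_i^{\,r,l},\rho(y/r)\rangle .\end{aligned}$$

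Averaging over $\xi$ and $i$ gives $F$, and the gradient variance is $\nu^2$. Every $f_i(\cdot;\xi)$ is $L_0$-smooth with $L_0=\mathcal O(1+K+|\mathcal R|/\lambda)$. Unless stated otherwise, $B=K=0$ and $\mathcal R=\emptyset$.

To match the given parameters, replace $f_i(w;\xi)$ by $(L\varrho^2/L_0)f_i(w/\varrho;\xi)$ with $\varrho=L_0\epsilon/(L\epsilon_0)$. This multiplies gradients by $\epsilon/\epsilon_0$. Assumptions 1 and 2 then hold with

$$\nu=\epsilon_0s,\qquad N=\big\lfloor\epsilon_0^2L\Delta/(C_0L_0\epsilon^2)\big\rfloor.\tag{8}$$

We choose $c_0$ so that $N\ge1$ whenever $K=0$, and work in the unscaled variables.

Up to a multiple of $y^t$, the register part of $g_i^t$ equals

$$\begin{aligned}a_{it}={}&-\kappa(y^t)\sum_jh_j\big[1+4\Gamma'(4\alpha_j)(1+\beta_j)\big]u_j+Bo_i+\nu\xi_i^t\\&+K\kappa(y^t)\sum_jh_j\tilde e_i^{\,j}+\frac1\lambda\sum_{r,l}r\,\kappa(y^t/r)\,\chi(\theta^t/r-l)\,\tilde e_i^{\,r,l}.\end{aligned}\tag{9}$$

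Let $\mathcal Y_t$ be the projection of $\mathcal V_t$ onto the register. Then $\dim\mathcal Y_t\le m$ and $\mathcal Y_{t+1}\subseteq\mathcal Y_t+\operatorname{span}\{a_{it}:i\in\mathcal A_t\}$.

*ii) Stages.* Let $t_j$ be the first $t\le R$ with $\alpha_j(w^t)>1/4$, or $\infty$ if there is none. Put $t_0=-1$.

For $t\le t_j$, all vectors in $\mathcal V_t$ have $x_k=0$ for $k\ge j$. This follows by induction on $t$. At such a point, the derivative of $f_i$ in $x_k$ is $-h_k\Gamma(4\alpha_k)$. It vanishes for $k>j$ because $h_k=0$, and it vanishes for $k=j$ when $t<t_j$.

By (9), $\mathcal Y_{t_{j-1}+1}$ therefore has no component on $u_j$ or on block $j$. In particular, the finite $t_j$ are strictly increasing. By Lemma 2, an $\epsilon_0$-stationary output requires $t_N<R$.

Fix an integer $M\ge0$. The *window* of stage $j$ consists of the $M$ rounds starting at $t_{j-1}+1$. If it extends past round $R$, keep drawing activations and freeze the buffer. Call stage $j$ *fast* if $t_j\le\min\{R,\,t_{j-1}+1+M\}$.

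Suppose $R\le N(M+2)/2$. If $t_N<R$, at least $N/2$ stages are fast. Take enough noise coordinates that all samples before round $R$ use distinct coordinates with probability at least $0.9$, and restrict all events below to this event. If

$$\sum_j\mathbb P(\text{stage }j\text{ is fast})\le N/10,\tag{10}$$

then the probability of an $\epsilon_0$-stationary output is at most $0.1+0.2<2/3$. So it suffices to verify (10) to obtain a lower bound of $N(M+2)/2$ rounds.

For $M=0$ no stage is fast. This proves the term $L\Delta/\epsilon^2$, and we may assume $M\ge1$ below.

Suppose stage $j$ is fast, and put $\hat y=y^{t_j}/\|y^{t_j}\|$. Going backwards through the inclusions for $\mathcal Y_t$ gives one set of coefficients $c_{it}$ such that

$$\hat y-\sum_{t'=t}^{t_j-1}\sum_{i\in\mathcal A_{t'}}c_{it'}a_{it'}\in\mathcal Y_t\qquad\text{for every }0\le t\le t_j.\tag{11}$$

Set $c_{it}=0$ for all other pairs. For $t<t_j$, the coefficient of $u_j$ in $a_{it}$ is $-\gamma_t$, where $\gamma_t=\kappa(y^t)h_j(w^t)\in[0,1]$. Moreover, $\gamma_t=0$ before the window. Reading off the coordinate $u_j$ and the noise coordinates gives

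$$\Big|\sum c_{it}\gamma_t\Big|>\frac14,\qquad \nu^2\sum c_{it}^2\le1.\tag{12}$$

Below, $c>0$ is a sufficiently small universal constant.

*iii) The term $Ts^2/n$.* Take $M=\lfloor cT\nu^2/n\rfloor$. By (12) and Cauchy–Schwarz, a fast stage has more than $\nu^2/16$ visits in its window. The expected number is $nM/T\le c\nu^2$. Markov's inequality gives (10).

*iv) Cancelling the offsets.* Let $M\le cT$ and $B=32nM$. Apply Lemma 3 with $W_t$ the projection of $\mathcal Y_t$ onto the offset coordinates. Let $X$ be the number of exposed visits in the window.

Except with probability $c$, worker $n$ is inactive throughout the window. Assume this, and put $S_{it}=\sum_{t'\ge t}c_{it'}$. For $t$ in the window, projecting (11) onto the offset coordinates shows that $B\sum_iS_{it}e_i$ is within distance $1$ of $W_t$. Also $S_{it}=0$ for $i\notin I_t$. Hence every visit with $|S_{it}|\ge2/B$ is exposed.

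Now $c_{it}$ is the difference between $S_{it}$ and the corresponding sum at the worker's next visit in the window, taken as zero if there is none. So $|c_{it}|<4/B$ unless one of these two visits is exposed. This has two consequences:

- The coefficients with $|c_{it}|<4/B$ contribute at most $4nM/B=1/8$ to the first sum in (12).
- The other coefficients in the window belong to at most $2X$ visits, made by at most $X$ workers.

*v) The term $T\min\{1,s^2/m\}$.* Take $M=\lfloor cT\min\{1,\nu^2/m\}\rfloor$, with $B$ as in iv). By (12), a fast stage has $1/8<\sqrt{2X}/\nu$, that is, $X>\nu^2/128$. Lemma 3 gives $\mathbb EX\le3c\nu^2$. Including the event that worker $n$ is active, the stage is fast with probability at most $385c$. This proves (10).

*vi) The term $T/\sqrt m$.* Take $K=\sqrt m$ and $M=\lfloor cT\rfloor$, with $B$ as in iv). If (8) gives $N=0$, the desired term is $\mathcal O(T)$ and is already proved.

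Otherwise put $p_i=\sum_tc_{it}\gamma_t$. Block $j$ of $\hat y$ equals $\sqrt m\sum_ip_i\tilde e_i^{\,j}$. Except with probability $2c$, at most $n/2$ workers are active in the window, and then (7) gives $\|p\|^2\le2/m$.

By iv) and (12), a fast stage has $1/8<\sqrt{2X/m}$, that is, $X>m/128$. Since $\mathbb EX\le3cm$, the stage is fast with probability at most $387c$. This proves (10), with $N=\Omega(L\Delta/(\sqrt m\,\epsilon^2))$.

*vii) The term $T\sqrt{s/n}/\log n$.* We may assume $1\le\nu\le n^{1/3}$, since otherwise a term already proved dominates. Take

$$M=\big\lfloor cT\sqrt{\nu/n}/\lambda\big\rfloor,\qquad q=M/T,\qquad\mathcal R=\{4,8,\dots,r_*\},$$

where $r_*$ is the largest power of two with $r_*q\le10^{-3}$. Then $r_*\ge4$ and $|\mathcal R|=\mathcal O(\lambda)$, so $L_0=\mathcal O(1)$. The expected number of visits before round $R$ is at most $2nNq$.

Call $j$ *crowded* if more than $n/2$ of these visits have $|\theta^t-j|<3r_*$. Each visit counts for at most $7r_*$ values of $j$. Therefore

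$$\sum_j\mathbb P(j\text{ is crowded})\le28r_*qN\le0.028N.$$

Suppose $j$ is fast and not crowded. For each scale $r$, consider the block $(r,l)$ with $l$ the integer nearest to $j/r$. Its factor $\chi(\theta/r-l)$ equals $1$ when $|\theta-j|<2$ and vanishes when $|\theta-j|\ge3r$. Thus (7) applies to this block of $\hat y=\sum c_{it}a_{it}$.

Let $D_i$ be the smallest value of $|\theta^t-j|$ over the visits of worker $i$ before the window, with $D_i=\infty$ if there are none. To each visit $(i,t)$ in the window we assign a number $\psi_{it}$.

- If it is the only visit of $i$ in the window and $D_i\ge12$, let $r$ be the largest scale with $3r\le D_i$. Put $\psi_{it}=\min\{\nu^{-2},\lambda^2/r^2\}$.
- Otherwise put $\psi_{it}=\nu^{-2}$.

In the first case, no other visit of $i$ contributes to the chosen block at scale $r$. If $\gamma_t>0$, then $|\theta^t-j|<2$ and $\kappa(y^t/r)\ge\gamma_t$. So the coefficient of $\tilde e_i^{\,r,l}$ has magnitude at least $|c_{it}|\gamma_tr/\lambda$.

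Using these blocks and the noise coordinates, (7) gives $\sum(c_{it}\gamma_t)^2/\psi_{it}\le2\|\hat y\|^2=2$. By (12) and Cauchy–Schwarz, $Z_j:=\sum\psi_{it}>1/32$.

It remains to bound $Z_j$, which we set to zero unless $t_{j-1}<R$. Let $\phi(D)=\min\{\nu^{-2},144\lambda^2/D^2\}$. Since the chosen scale satisfies $r\ge\min\{r_*,D_i/6\}$, conditioning on the start of the window gives

$$\mathbb E[Z_j\mid\text{past}]\le q\sum_i\Big(\phi(D_i)+\frac{\lambda^2}{r_*^2}+\frac q{\nu^2}\Big).$$

The last term accounts for a second visit within the window. Bound $\phi(D_i)$ by the sum of $\phi(|\theta^t-j|)$ over all visits of $i$ before round $R$. For every $\theta$ we have $\sum_j\phi(|\theta-j|)=\mathcal O(\lambda/\nu)$. Hence, using $\nu\le n^{1/3}$,

$$\sum_j\mathbb EZ_j=\mathcal O\big(N(nq^2\lambda/\nu+nq^3\lambda^2)\big)=\mathcal O(c^2N).$$

Markov's inequality and the bound on crowded stages give (10). ∎

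### F. Proof of Theorem 3

Use (4) with slots of dimension $d'=\lfloor d/(4N)\rfloor$ and a register of dimension $d_1=d-1-Nd'\ge d/2$. Draw all $u_j$ and $v_j$ independently as uniform sign vectors scaled to unit length. Draw $o_1,\dots,o_{n-1}$ independently from $\mathcal N(0,I_d)$, and put $o_n=-\sum_{i<n}o_i$.

Set $F_i=F+\langle o_i,w\rangle$ and rescale as in (8), so that $N=\Omega(L\Delta/\epsilon^2)$. Suppose $R\le NT/(900m)$. All asymptotic terms below refer to $d\to\infty$ with the other parameters fixed, and they are uniform over servers.

Let $\mathsf S_t$ be the state before round $t$, and define $t_j$ as in Appendix E. Information is measured in nats and is always conditional on the server's coins and the schedule.

*i) Every key must be found.* Fix $j$, and run the server on a modified instance in which $\beta_k$ is replaced by $0$ for all $k\ge j$. This run is independent of $v_j,\dots,v_N$. By Hoeffding's inequality, with probability $1-o(1)$ all its queries and its output have $|\beta_k|<1/8$ for $k\ge j$.

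At such points the two instances have the same gradients, provided $\alpha_j\le1/4$. The two runs therefore agree up to round $t_j$. By Lemma 2, the probability of an $\epsilon_0$-stationary output is at most $\pi_j+o(1)$, where $\pi_j=\mathbb P(t_j\le R)$.

*ii) Information gained in one round.* We claim that

$$I(u;\mathsf S_{t+1}\mid\mathsf S_t)\le(2\ln2)\,md/T+o(d).\tag{13}$$

If worker $n$ is active, bound the left side by $md\ln2$. This case has probability $1/T$.

Otherwise, subtract from each response the gradient of the quadratic term in (4), which the state determines. What remains is $Y=(o_i+\nabla\Phi(w^t))_{i\in\mathcal A_t}$. Write $\mathsf h$ for differential entropy. Since $\|\nabla\Phi\|\le C_0\sqrt N$, the maximum-entropy property of the Gaussian gives

$$\mathsf h(Y)\le\mathsf h(o_{\mathcal A_t})+nd\ln\big(1+C_0\sqrt{N/d}\big)=\mathsf h(o_{\mathcal A_t})+o(d).$$

Given $(\mathsf S_t,u,v)$, the vector $Y$ is a fixed translate of $o_{\mathcal A_t}$. Hence

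$$I(u;Y\mid\mathsf S_t)\le\mathsf h(Y)-\mathsf h(Y\mid\mathsf S_t,u,v)\le I(o_{\mathcal A_t};\mathsf S_t\mid u,v)+o(d).$$

Independence of the offsets gives

$$I(o_{\mathcal A_t};\mathsf S_t\mid u,v)\le\sum_{i\in\mathcal A_t}I(o_i;\mathsf S_t\mid o_{<i},u,v).$$

The summands do not depend on $\mathcal A_t$, and their sum over all $i<n$ is at most $md\ln2$. Averaging over $\mathcal A_t$ and applying data processing proves (13).

*iii) Information needed for one key.* Fix $j$ and condition also on $u_{<j}$. Consider the stopped state $\mathsf Z_t=(\mathsf S_{t\wedge t_j},\,t\wedge t_j)$ and the bit $\mathsf b_t=\mathbf 1\{t_j\le t\}$. If $\mathsf b_t=1$, then $\mathsf Z_{t+1}=\mathsf Z_t$. If $\mathsf b_t=0$, the stopped state follows the true state. Consequently,

$$\begin{aligned}I(u_j;\mathsf Z_{t+1})&\le I(u_j;\mathsf Z_t)+\ln2+I(u_j;\mathsf S_{t+1}\mid\mathsf S_t,\mathsf b_t)\\&\le I(u_j;\mathsf Z_t)+2\ln2+I(u_j;\mathsf S_{t+1}\mid\mathsf S_t).\end{aligned}$$

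The variable $\mathsf Z_R$ determines a point at which $\alpha_j>1/4$ with probability $\pi_j$. For a point independent of $u_j$, Hoeffding's inequality bounds this probability by $e^{-d_1/32}$. Data processing for relative entropy then gives

$$I(u_j;\mathsf Z_R)\ge\pi_jd/64-\ln2 .$$

Sum these inequalities over $t$ and $j$. The chain rule over $u_1,\dots,u_N$ and (13) yield

$$\sum_j\pi_j\le(128\ln2)\,Rm/T+o(1)\le N/10+o(1).$$

Some $j$ therefore has $\pi_j\le0.1+o(1)$. By i), for large $d$ the probability of an $\epsilon_0$-stationary output, averaged over the random instance, is below $2/3$. Hence the server fails on some fixed instance. ∎
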